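\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}\def\N{\mathcal{N}}\def\e{\mathbf{e}}\def\one{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[2]{\big\|\,#1\,\big\|_{L^{#2}}}
\allowdisplaybreaks

\title{Instance-Optimal One-bit Single-label Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a rank-$k$ model with $d_1$ features and $d_2$ classes when each Gaussian instance carries one binary label for one random class. For $d_2<d_1$ and condition number $\kappa$, Qiu, Luo, Ye and Lin bound the number of labels needed for spectral error $\epsilon$ by $\widetilde O(\kappa^2k^{1.5}d_1d_2/\epsilon)$. We give a polynomial-time algorithm that needs $O(d_1\min\{d_2,\kappa\sqrt{kd_2}\}/\epsilon)$ labels in this regime, with no logarithmic factor, and we prove a matching lower bound. We also determine the optimal error at each individual model. For $3\le k\le d_1/2$ and any $d_2$, regularized $\ell_1$ Lewis weights of the model give, up to absolute constants, the local asymptotic minimax risk of every class, of every linear combination of classes, and of the whole matrix in spectral norm. One efficient estimator attains all these risks.
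\end{abstract}

\section{Introduction}

Annotators seldom judge an item against every available tag. In the sparsest case the learner sees one yes-or-no answer about one tag for each item. If the classifiers of the tags form a low-rank matrix, an answer about one tag is informative about the others. We ask exactly how much each class gains from this sharing.

Qiu, Luo, Ye and Lin \cite{qiu} introduced the model. Their main theorem gives spectral error $\epsilon$ from $\widetilde O(\kappa^2k^{1.5}d_1d_2/\epsilon)$ labels, through a concentration bound that assumes $d_1>d_2$. Two related lines of work have developed since. In one-bit compressed sensing, the $1/m$ error decay of \cite{jacques} has been attained efficiently, up to logarithms, for sparse vectors \cite{mm} and for low-rank matrices under dense Gaussian measurements \cite{cy}. In multi-task learning, the VC dimension of halfspaces with a shared representation is known \cite{ali}, and shared subspaces can be estimated at the rate $m^{-1/2}$ under noisy responses \cite{tjj,cck}. To our knowledge, the optimal spectral error in the model of \cite{qiu} was not known, and neither was the optimal error of an individual class.

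Our contribution is theoretical. We attach to class $j$ a weight $a_j$, which is a regularized $\ell_1$ Lewis weight of the model $W^*$. The weights sum to roughly the number of parameters. We show that class $j$ can be learned as accurately as a single halfspace in dimension $a_j$, and asymptotically no better. A matrix $\Sigma$ with diagonal entries $a_j^2$ plays the same role for the spectral error. Theorem~\ref{main} is the upper bound; it holds for every model and every sample size. Theorem~\ref{worst} shows that the resulting label complexity is optimal in the regime of \cite{qiu}. Theorem~\ref{local} gives the optimal risk at each fixed model, including models with more classes than features.

There are two main difficulties. First, the noise in the update of a class is determined by its current error, and these errors can differ by polynomial factors. We divide each column by the square root of its regularized mistake count before taking an SVD. The errors then follow the fixed-point iteration for Lewis weights, and the self-normalization avoids logarithmic losses. Second, noiseless labels have no finite Fisher information, and counting sign patterns does not show how the error is spread over directions. For the local lower bound we prove a Cram\'er--Rao-type inequality for a Gaussian measure restricted to a polyhedron.

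Section~2 defines the model and the weights. Section~3 gives the algorithms and the theorems, and Section~4 the analysis. Section~5 works through examples and Section~6 concludes. Deferred proofs are in the appendix.

\section{Problem Formulation}

\subsection{Notation and Background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_{L^p}=(\EE|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. Throughout, $d_1\ge2$ and $1\le k\le\min\{d_1,d_2\}$. The model $W^*=[w_1^*,\dots,w_{d_2}^*]$ belongs to
\[
\F_k=\{W\in\R^{d_1\times d_2}:\ \rank W\le k,\ |w_j|=1\text{ for all }j\}.
\]
Its condition number $\kappa$ is the ratio of its largest and smallest nonzero singular values. As in \cite{qiu}, we observe $m$ independent triples
\[
x_i\sim N(0,I_{d_1}),\qquad j_i\sim\mathrm{Unif}\{1,\dots,d_2\},\qquad y_i=\sign\ip{x_i}{w^*_{j_i}},
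\]
with $x_i$ independent of $j_i$.

For any matrix $W$ and any $b\in(0,\infty)^{d_2}$, let $Q(b)=W^\top(W\diag(b)^{-1}W^\top)^+W$. By weighted least squares,
\begin{equation}\label{var}
v^\top Q(b)v=\min\Big\{\sum_jb_jz_j^2:\ Wz=Wv\Big\}.
\end{equation}

\begin{definition}[Class weights]\label{def}
For $d\ge r\ge1$, let $a=a(W;d,r)$ be the unique positive fixed point of
\[
\Phi(b)_j=\sqrt{d\,Q_{jj}(b)+r\,b_j},
\]
and let $\Sigma(W;d,r)=d\,Q(a)+r\diag(a)$. Thus $\Sigma_{jj}=a_j^2$.
\end{definition}

\paragraph{Remark 1.} Equivalently, $a_j=d\tau_j+r$, where $\tau_j$ is the leverage score of column $j$ of $W\diag(a)^{-1/2}$. So $a/d$ is the vector of $\ell_1$ Lewis weights \cite{lewis,cp} in the regularized form of \cite{brand}. Informally, $d\tau_j$ is the share of class $j$ in the cost of learning the common subspace, and $r$ is the cost of its own coefficients.

\paragraph{Challenges.} We assume neither incoherence nor a lower bound on the singular values. The column space of $W^*$ may therefore be impossible to estimate at the given sample size, and the analysis cannot rely on principal angles. It also cannot pass through the Frobenius norm, which can cost a factor $\sqrt k$.

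\subsection{Relation with Matrix Sensing}

Each label is a one-bit measurement of $W^*$ by the matrix $x_i\e_{j_i}^\top$. Dense Gaussian measurements are rotation invariant, and the guarantee of \cite{cy} is the same for all rank-$k$ matrices of unit Frobenius norm. Here a measurement touches one column only. The attainable error then depends on the linear relations among the columns, which $Q$ records.

\section{Algorithm}

For a matrix $W$ with unit columns and $n>0$, the routine $\textsc{Batch}(W,n)$ reads a $\mathrm{Poisson}(nd_2)$ number of fresh instances. Let $\mathcal M_j$ be the set of those with $j_i=j$ and $y_i\ne\sign\ip{x_i}{w_j}$. The routine returns the counts $N_j=\#\mathcal M_j$ and the matrix $Z$ with columns
\[
Z_j=w_j+\frac{\sqrt{2\pi}}{n}\sum_{i\in\mathcal M_j}y_ix_i .
\]
This is the variance-reduced statistic of \cite{qiu}, and also the update of binary iterative hard thresholding \cite{jacques,mm}.

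\begin{algorithm}[ht]
\caption{Mistake-Weighted Recovery}
\begin{algorithmic}[1]
\REQUIRE Label budget $m$, rank $k$, integer confidence parameter $r\ge k$.
\STATE Set $n_t=2^{t-T}m/(8d_2)$, where $T$ is the least positive integer with $n_1\le1$.
\STATE Let all columns of $W^{(0)}$ equal one fixed unit vector.
\FOR{$t=1,\dots,T$}
\STATE $(Z,N)\leftarrow\textsc{Batch}(W^{(t-1)},n_t)$ and $\Omega=\diag(N_j+r)$.
\STATE $P_t\leftarrow$ the projector onto the top $k$ left singular vectors of $Z\Omega^{-1/2}$.
\STATE $(Z',N')\leftarrow\textsc{Batch}(W^{(t-1)},n_t)$ and $\widetilde W^{(t)}=P_tZ'$.
\STATE Normalize the columns of $\widetilde W^{(t)}$ to get $W^{(t)}$, replacing zero columns by a fixed unit vector.
\ENDFOR
\STATE \textbf{Output:} $\widehat W=\widetilde W^{(T)}$, or $\widehat W=0$ if the batches request more than $m$ instances.
\end{algorithmic}
\end{algorithm}

The intuition is as follows. If class $j$ makes about $b_j$ mistakes, then $nZ_j$ has noise variance about $b_j$ per coordinate. Line~5 is PCA with inverse-variance weights, a familiar device for heteroscedastic data \cite{hong,duchi}. It leaves a squared error of about $dQ_{jj}(b)/n^2$ outside the estimated subspace, with $d\approx d_1+d_2$. Line~6 adds about $kb_j/n^2$ inside it. The next mistake counts are therefore about $\Phi(b)$.

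Algorithm~1 reads each instance once. It uses $O(md_1)$ operations and $O(\log m)$ SVDs of $d_1\times d_2$ matrices, and it needs $O(d_1d_2)$ memory. If a batch may be reread, $O(k(d_1+d_2))$ working memory suffices (Remark~2). The output has rank at most $k$. Its columns are left unnormalized, which does not affect the predicted labels.

\begin{theorem}\label{main}
Let $W^*\in\F_k$, $m\ge1$, $d=d_1+d_2+r$ and $\Sigma=\Sigma(W^*;d,r)$. For every $v\in\R^{d_2}$, the output of Algorithm~1 satisfies
\[
\Lp{|(\widehat W-W^*)v|}{2r}\le\frac{Cd_2}{m}\sqrt{v^\top\Sigma v},\qquad
\Lp{\|\widehat W-W^*\|_2}{2r}\le\frac{Cd_2}{m}\sqrt{\|\Sigma\|_2}.
\]
In particular, $\|\widehat W-W^*\|_2\le\epsilon$ with probability at least $1-e^{-2r}$, provided
\begin{equation}\label{labels}
m\ge\frac{C}{\epsilon}\Big(d\min\{d_2,\kappa\sqrt{kd_2}\}+d_2\sqrt{dr}\Big).
\end{equation}
\end{theorem}

With $v=\e_j$, the theorem bounds the error of class $j$, and hence its misclassification probability, by $Ca_jd_2/m$ in $L^{2r}$. For $r=k$, the second term of \eqref{labels} is at most the first. For $d_2\le d_1$ the first term cannot be improved.

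\begin{theorem}\label{worst}
Let $2\le k\le d_1/2$, $\kappa\ge2$ and $0<\epsilon\le c$. Suppose an estimator has spectral error at most $\epsilon$ with probability at least $1/2$ at every rank-$k$ member of $\F_k$ with condition number at most $\kappa$. Then $m\ge c\,d_1\min\{d_2,\kappa\sqrt{kd_2}\}/\epsilon$.
\end{theorem}

When $d_2\gg d_1$, a second stage asymptotically replaces $d$ by $d_1$.

\begin{algorithm}[ht]
\caption{Refinement for Many Classes}
\begin{algorithmic}[1]
\STATE Run Algorithm~1 with $r=k$ on $\lfloor m/2\rfloor$ instances to get $\overline W$.
\STATE Iterate the contraction $\Phi$ to get $b$ within a factor $2$ of $a(\overline W;d_1,k)$.
\STATE Run Algorithm~1 with $r=k$ on the other instances and return its output. In line~5, let $P_t$ instead project onto a $k$-dimensional space containing the range of $Z\diag(b)^{-1}\overline W^\top$.
\end{algorithmic}
\end{algorithm}

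\begin{theorem}\label{local}
Let $W^*\in\F_k$ have rank $k\le d_1/2$. Assume that $k\ge3$, or that $k=2$ and $d_2\le d_1$. Put $\Sigma^\circ=\Sigma(W^*;d_1,k)$ and $\N_m=\{W\in\F_k:\|W-W^*\|_F\le m^{-3/4}\}$. For all $m\ge m_0(W^*)$ and all $v\in\R^{d_2}$,
\begin{align*}
\inf_{\widehat W}\sup_{W\in\N_m}\EE_W|(\widehat W-W)v|^2&\asymp\frac{d_2^2}{m^2}\,v^\top\Sigma^\circ v,\\
\inf_{\widehat W}\sup_{W\in\N_m}\EE_W\|\widehat W-W\|_2^2&\asymp\frac{d_2^2}{m^2}\big(\|\Sigma^\circ\|_2+kd_2\big).
\end{align*}
Algorithm~2 attains all the upper bounds. If $d_2\le d_1$, so does Algorithm~1 with $r=k$.
\end{theorem}

The estimators in the infimum may know $W^*$ and $v$. Our algorithms know neither.

\medskip\noindent\textbf{Comparison.} Let $d_2<d_1$. Bound \eqref{labels} with $r=k$ improves that of \cite{qiu} by a factor of order at least $\kappa k\sqrt{d_2}$. It is $O(d_1d_2/\epsilon)$ for every $\kappa$ and $k$, and $O(d_1\sqrt{kd_2}/\epsilon)$ for bounded $\kappa$. Applying \cite{mm,cy} to each column and summing the squared errors gives $\widetilde O(d_1d_2^{1.5}/\epsilon)$. The VC bound of \cite{ali} controls the average error over classes of an empirical risk minimizer. Through $\|\widehat W-W^*\|_2\le\sum_j|\widehat w_j-w_j^*|$ it gives $\widetilde O(kd_1d_2/\epsilon)$, without an efficient algorithm. The sharp rates of \cite{cck} concern subspace estimation from noisy responses. They decay as $m^{-1/2}$ and are expressed through the smallest singular value. Section~5 shows that in our model the orders of the singular values do not determine the risk.

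\section{Theoretical Analysis}

We state the lemmas first and prove Theorem~\ref{main} at the end of the section. The first lemma collects properties of the weights. Part~(a) is the contraction argument of \cite{cp,brand}.

\begin{lemma}\label{weights}
\begin{enumerate}
\item[(a)] The fixed point $a$ exists and is unique. If $\Phi(b)\le\sqrt\lambda\,b$ entrywise, then $a\le\lambda b$. The same holds with both inequalities reversed.
\item[(b)] For $W\in\F_k$ and $\ell=\min\{1,\kappa^2k/d_2\}$,
\[
r\le a_j\le d\ell+r,\quad \sum_ja_j\le dk+rd_2,\quad Q(a)\succeq\frac r{d_2}W^\top W,\quad dr\le\|\Sigma\|_2\le2d(d\ell+r).
\]
\item[(c)] $\Sigma(W;\lambda d,r)\preceq\lambda^2\Sigma(W;d,r)$ for $\lambda\ge1$. Both $a$ and $\Sigma$ are continuous on matrices of a fixed rank.
\end{enumerate}
\end{lemma}

The next lemma takes the place of the RIP-type condition of \cite{qiu}. Its last bound is free of logarithms because the weights and the noise come from the same batch.

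\begin{lemma}\label{noise}
Fix $W$ with unit columns and let $\theta_j$ be the angle between $w_j$ and $w_j^*$. For $(Z,N)=\textsc{Batch}(W,n)$, put $E=n(Z-W^*)$, $\mu_j=n\theta_j/\pi$ and $\Omega=\diag(N_j+r)$. The columns $E_j$ are independent and centered, and:
\begin{enumerate}
\item[(a)] $\log\EE e^{\ip u{E_j}}\le C\mu_j|u|^2$ whenever $|u|\le1$;
\item[(b)] $\Lp{|PEv|^2}r\le C(\rank P+r)\sum_j(\mu_j+r)v_j^2$ for every fixed $v$ and orthogonal projector $P$;
\item[(c)] $\|N_j+r\|_{L^{2r}}\le C(\mu_j+r)$ and $\Lp{\|E\Omega^{-1/2}\|_2^2}{2r}\le C(d_1+d_2+r)$.
\end{enumerate}
\end{lemma}

For now, run the algorithm on an unlimited stream. Let $\mu_j^{(t)}$ be the value of $\mu_j$ for $(W^{(t-1)},n_t)$. With $a=a(W^*;d,r)$, we track
\[
\rho_t=\max_j\|\mu_j^{(t)}+r\|_{L^r}/a_j .
\]
The next two lemmas treat the two halves of a round.

\begin{lemma}\label{subspace}
For $d=d_1+d_2+r$, every round of Algorithm~1 satisfies
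\begin{equation}\label{sub}
\Lp{n_t^2|(I-P_t)W^*v|^2}r\le C\rho_t\,d\,v^\top Q(a)v\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{lemma}\label{round}
Let $d\ge r\ge k$ and $\Sigma=\Sigma(W^*;d,r)$. Let $P_t$ be any rank-$k$ orthogonal projector that is chosen before the second batch of round $t$ and satisfies \eqref{sub}. Then $D=n_t(\widetilde W^{(t)}-W^*)$ satisfies, with an absolute constant $C_0$,
\[
\Lp{|Dv|^2}r\le C_0\rho_t\,v^\top\Sigma v,\qquad \Lp{\|D\|_2^2}r\le C_0\rho_t(\|\Sigma\|_2+rd_2).
\]
\end{lemma}

The local lower bound uses a Gaussian prior. After linearization, the posterior is that Gaussian restricted to a polyhedron, and we need to bound its covariance from below.

\begin{lemma}\label{poly}
Let $s_1,\dots,s_m$ be affine functions with gradients $\alpha_1,\dots,\alpha_m$, and suppose $\mathcal P=\{s_i>0\text{ for all }i\}$ is nonempty. If $\vartheta$ is a standard Gaussian vector conditioned on $\mathcal P$, then
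\begin{equation}\label{dikin}
\Cov(\vartheta)\succeq\tfrac14\EE K,\qquad K=\Big(I+\sum_i\frac{\alpha_i\alpha_i^\top}{s_i(\vartheta)^2}\Big)^{-1}.
\end{equation}
\end{lemma}

Here $K^{-1}$ is the regularized log-barrier Hessian used in Dikin walks \cite{mv}. Our proof combines the integration by parts behind the van Trees inequality \cite{gl}, the second-moment identity for the Gaussian divergence \cite{nualart}, and a trace estimate related to strong self-concordance \cite{llv}.

We now define the prior, in the setting of Theorem~\ref{local}. Put $n=m/d_2$, $p=d_1-k$, $q=k-1$ and $a=a(W^*;d_1,k)$. Let $U$ and $U_\perp$ be orthonormal bases of the column space of $W^*$ and of its complement. Let $U_j\in\R^{d_1\times q}$ be an orthonormal basis of the part of the column space orthogonal to $w_j^*$. Set $M=U^\top W^*\diag(a)^{-1}W^{*\top}U$ and $f_j=M^{-1/2}U^\top w_j^*$, so that
\begin{equation}\label{iso}
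\ip{f_j}{f_l}=Q_{jl}(a),\qquad\sum_jf_jf_j^\top/a_j=I_k .
\end{equation}
Let $\vartheta=(G,\gamma_1,\dots,\gamma_{d_2})\in\R^{p\times k}\times(\R^q)^{d_2}$ be standard Gaussian, and for $\delta\in(0,1)$ define
\begin{equation}\label{L}
L_j\vartheta=\frac\delta n\big(U_\perp Gf_j+\sqrt{a_j}\,U_j\gamma_j\big).\qquad\text{Then}\quad\sum_j\frac{L_j^\top L_j}{a_j}=\frac{\delta^2}{n^2}I .
\end{equation}
In the \emph{linearized model} the labels are $y_i=\sign s_i$, where $s_i=\ip{x_i}{w_{j_i}^*+L_{j_i}\vartheta}$. Define $K$ by \eqref{dikin} with $\alpha_i=L_{j_i}^\top x_i$.

\begin{lemma}\label{info}
For a small enough absolute constant $\delta$ and all $m\ge m_0(W^*)$, we have $\EE K\succeq cI$.
\end{lemma}

Together, Lemmas~\ref{poly} and~\ref{info} say that the labels leave a constant fraction of the prior variance in every direction.

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

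\begin{proof}
Since $\mu_j^{(1)}\le n_1\le1$ and $a_j\ge r$, we have $\rho_1\le2$. The angle between a unit vector $w$ and any vector $\widetilde w$ is at most $\pi|\widetilde w-w|$, and this bound is trivially valid when $\widetilde w=0$. Hence $\mu_j^{(t+1)}\le2n_t|\widetilde w_j^{(t)}-w_j^*|$. Lemmas~\ref{subspace} and~\ref{round} with $v=\e_j$, together with $\Sigma_{jj}=a_j^2$, give
\[
\rho_{t+1}\le1+2\sqrt{C_0\rho_t}\le1+2C_0+\rho_t/2 .
\]
So $\rho_t\le2+4C_0$ for all $t$. Lemma~\ref{round} at $t=T$ yields, on the unlimited stream,
\begin{equation}\label{final}
\Lp{|(\widehat W-W^*)v|}{2r}\le\frac{Cd_2}m\sqrt{v^\top\Sigma v},\qquad
\Lp{\|\widehat W-W^*\|_2}{2r}\le\frac{Cd_2}m\sqrt{\|\Sigma\|_2+rd_2}.
\end{equation}

The number of instances requested is Poisson with mean at most $m/2$. It exceeds $m$ with probability at most $e^{-m/6}$. On that event the output is $0$, which adds at most
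\[
e^{-m/(12r)}|W^*v|\le\frac{12r}m|W^*v|\le\frac{12\sqrt{d_2}}m\sqrt{v^\top\Sigma v}
\]
to the first bound, by Lemma~\ref{weights}(b) and $d\ge r$. Taking the supremum over unit $v$ handles the second bound. Thus \eqref{final} holds with budget $m$. Note for later that it used only \eqref{sub} and $d\ge r\ge k$.

For $d=d_1+d_2+r$ we have $rd_2\le dr\le\|\Sigma\|_2$, which gives the stated moment bounds. Markov's inequality and $\|\Sigma\|_2\le2d(d\ell+r)$ give \eqref{labels}.
\end{proof}

\section{Examples}

We report no experiments, and instead evaluate the bounds on three models. Let $5\le d_2\le d_1$ and $r=k$.

\subsection{Balanced Classes}
If $\kappa=O(1)$, Lemma~\ref{weights} gives $a_j=O(kd_1/d_2)$. Each class then has expected error $O(kd_1/m)$, and the spectral error is $O(d_1\sqrt{kd_2}/m)$.

\subsection{One Unusual Class}
Let $k=2$, $w_1^*=\e_2$ and $w_j^*=\e_1$ for $j\ge2$. Then $Q_{11}(a)=a_1$, so $a_1=d+r$. By Theorems~\ref{main} and~\ref{local}, the optimal spectral error has order $d_1d_2/m$.

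Now let $d_2$ be odd, and tilt the other classes to $w_j^*=\sqrt{1-t^2}\,\e_1+(-1)^jt\,\e_2$ with $t^2=1/(d_2-1)$. The squared singular values change only from $(d_2-1,1)$ to $(d_2-2,2)$. Take $b=(\sqrt{d_2},1,\dots,1)$. On the column space, $W^*\diag(b)^{-1}W^{*\top}\succeq\diag(d_2-2,1)$. Hence $Q_{11}(b)\le1$, $Q_{jj}(b)\le2/(d_2-1)$ for $j\ge2$, and $\|Q(b)\|_2\le2$. Lemma~\ref{weights}(a) gives $a\le(5d/d_2)b$, so $\|\Sigma\|_2\le20d^2/d_2$. The spectral error drops to $O(d_1\sqrt{d_2}/m)$, as for balanced classes, although $\kappa\asymp\sqrt{d_2}$. For this model the bound of \cite{qiu} is $\widetilde O(d_1d_2^2/m)$.

\section{Conclusion}

Weighting classes by their mistake counts gives the optimal label complexity for spectral recovery in the regime of \cite{qiu}, and regularized Lewis weights describe the optimal error at each model. Our results assume Gaussian features and noiseless labels. Theorem~\ref{local} is asymptotic in $m$, and it does not cover $k=1$, $k>d_1/2$, or $k=2$ with $d_2>d_1$. We do not know whether Theorem~\ref{main} can be achieved in a single pass with $O(k(d_1+d_2))$ memory.

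\appendix
\section{Preliminary}

We use the following standard facts; see \cite{ver} for background. In this list $p\ge1$ is arbitrary.

\begin{enumerate}
\item[(F1)] The unit sphere of a space of dimension at most $r$ has a $\frac12$-net of size at most $5^r$. So a random seminorm $\phi$ on that space satisfies $\|\sup_{|u|=1}\phi(u)^2\|_{L^r}\le20\sup_{|u|=1}\|\phi(u)^2\|_{L^r}$.
\item[(F2)] If $\log\EE e^{\lambda X}\le\sigma^2\lambda^2$ for $|\lambda|\le1/b$, then $\PP(|X|>2\sigma\sqrt t+2bt)\le2e^{-t}$ and $\|X\|_{L^p}\le C(\sigma\sqrt p+bp)$.
\item[(F3)] A $d_1\times d_2$ matrix $X$ with independent, centered, $C$-sub-Gaussian columns has $\Lp{\|X\|_2^2}p\le C(d_1+d_2+p)$.
\item[(F4)] Let $h_1,\dots,h_{d_2}\ge0$ be independent with $\PP(h_j>t)\le2e^{-t}$, and let $b_j\ge0$. Then
\[
\Big\|\sum_jb_jh_j\Big\|_{L^p}\le C\Big(\sum_jb_j+p\max_jb_j\Big),\qquad\Big\|\sum_jh_j^2\Big\|_{L^p}\le C(d_2+p^2).
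\]
The first bound is Bernstein's inequality. For the second, dominate $h_j$ by $\log2+(g_j^2+g_j'^2)/2$ with standard Gaussians $g_j,g_j'$. The $\ell_4$ norm of $(g,g')$ is $1$-Lipschitz with mean at most $(6d_2)^{1/4}$, so Gaussian concentration applies.
\item[(F5)] If adapted variables $X_i\in[0,1]$ have conditional means summing to at most $\lambda$, then $\PP(\sum_iX_i\ge x)\le(e\lambda/x)^x$ for $x\ge\lambda$.
\end{enumerate}

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{weights}}

(a) By \eqref{var}, $Q(b)$ is monotone and $1$-homogeneous in $b$. So $\Phi$ is monotone and $\frac12$-homogeneous, hence a $\frac12$-contraction in the complete metric $\max_j|\log(b_j/b_j')|$. This gives existence and uniqueness. If $\Phi(b)\le\sqrt\lambda b$ and $t=\max_ja_j/b_j$, then $a=\Phi(a)\le\sqrt t\,\Phi(b)\le\sqrt{t\lambda}\,b$, so $t\le\lambda$. The reversed statement is symmetric.

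(b) We have $a_j=dQ_{jj}(a)/a_j+r\ge r$, and the leverage scores $Q_{jj}(a)/a_j$ sum to $\rank W$. The matrix $Q(\one)$ is the projector onto the row space. If $\sigma$ is the smallest nonzero singular value, then $k\kappa^2\sigma^2\ge\|W\|_F^2=d_2$, so $Q_{jj}(\one)\le\min\{1,\sigma^{-2}\}\le\ell$. Part~(a) with $b=\one$ gives $a_j\le d\ell+r$. Next, $Q(a)\succeq rQ(\one)\succeq rW^\top W/d_2$, and the first of these inequalities gives $\|\Sigma\|_2\ge dr$. Taking $z=v$ in \eqref{var} gives $Q(a)\preceq\diag(a)$, so $\Sigma\preceq2d\diag(a)$.

(c) Replacing $d$ by $\lambda d$ multiplies $\Phi(a)$ by at most $\sqrt\lambda$. The new weights are therefore at most $\lambda a$, and the bound on $\Sigma$ follows. On matrices of fixed rank, $Q(b)$ is continuous in $(W,b)$. Applying both directions of (a) to nearby matrices, with $b=a(W)$, gives continuity. \qed

\subsection{Proof of Lemma~\ref{noise}}

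By Poisson thinning, the classes are independent and $N_j\sim\mathrm{Poisson}(\mu_j)$. If $\theta_j=0$ then $E_j=0$. Otherwise, let $\xi_j$ have the law of $yx$ given a mistake in class $j$. From $\EE[x\sign\ip xw]=\sqrt{2/\pi}\,w$ for unit $w$, we get $\sqrt{2\pi}\,\mu_j\EE\xi_j=n(w_j^*-w_j)$. So, with independent copies $\xi_{ji}$,
\begin{equation}\label{split}
\frac{E_j}{\sqrt{2\pi}}=\sum_{i\le N_j}\xi_{ji}-\mu_j\EE\xi_j=\sum_{i\le N_j}(\xi_{ji}-\EE\xi_j)+(N_j-\mu_j)\EE\xi_j .
\end{equation}
A mistake depends only on the direction of the projection of $x$ onto a plane containing $w_j$ and $w_j^*$. Conditioning on it changes neither the length of that projection nor the orthogonal part. Hence, for unit $u$, $|\ip u{\xi_j}|$ is dominated by a $\chi_3$ variable, and $\xi_j$ is $C$-sub-Gaussian.

(a) With $X=\sqrt{2\pi}\ip u{\xi_j}$, the left side equals $\mu_j\EE(e^X-1-X)\le\mu_j\EE X^2e^{|X|}\le C\mu_j|u|^2$.

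(b) For unit $u$, part (a) and (F2) give
\[
\|\ip u{Ev}^2\|_{L^r}\le C\Big(r\sum_j\mu_jv_j^2+r^2|v|^2\Big).
\]
By (F1), this proves (b) when $\rank P\le r$. In general, split $P$ into $\lceil\rank P/r\rceil$ mutually orthogonal projectors of rank at most $r$ and add the bounds.

(c) Put $h_j=(\sqrt{N_j}-\sqrt{\mu_j})^2$. The Poisson Chernoff exponent satisfies $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$, so $\PP(h_j>t)\le2e^{-t}$. Since $N_j\le2\mu_j+2h_j$, the first bound follows.

For the second, divide the right side of \eqref{split} by $\sqrt{N_j+r}$. Given the counts, the first terms are independent, centered and $C$-sub-Gaussian, so (F3) applies to the matrix they form. For the second terms, note that
\[
(N_j-\mu_j)^2\le h_j\big(2\sqrt{N_j}+\sqrt{h_j}\big)^2\le8h_jN_j+2h_j^2 .
\]
They thus form a matrix of squared Frobenius norm at most $C\sum_j(h_j+h_j^2/r)$. By (F4), this has $L^{2r}$ norm at most $C(d_2+r)$. \qed

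\subsection{Proof of Lemma~\ref{subspace}}

Let $Y=Z\Omega^{-1/2}$ and $\beta=\|E\Omega^{-1/2}\|_2$. Since $\rank W^*\le k$, Weyl's inequality gives $\|(I-P_t)Y\|_2=\sigma_{k+1}(Y)\le\beta/n_t$. Hence $n_t\|(I-P_t)W^*\Omega^{-1/2}\|_2\le2\beta$. Let $z$ be the deterministic minimizer in \eqref{var} for the weights $a$. Then $W^*v=W^*\Omega^{-1/2}\Omega^{1/2}z$, so
\[
n_t^2|(I-P_t)W^*v|^2\le4\beta^2\sum_j(N_j+r)z_j^2 .
\]
Given the earlier rounds, Cauchy--Schwarz and Lemma~\ref{noise}(c) bound the $L^r$ norm of $\beta^2(N_j+r)$ by $Cd(\mu_j^{(t)}+r)$. Its unconditional $L^r$ norm is thus at most $Cd\rho_ta_j$. Minkowski's inequality and $\sum_ja_jz_j^2=v^\top Q(a)v$ finish the proof. \qed

\paragraph{Remark 2.} The SVD can be replaced by projection onto the range of $(YY^\top)^sY\Gamma$, where $\Gamma$ is a $d_2\times k$ standard Gaussian matrix. By \cite[Theorems 9.1 and 9.2]{hmt}, the residual is then at most $\Lambda\sigma_{k+1}(Y)$, where $\Lambda=(1+\|\Gamma_2\Gamma_1^{-1}\|_2^2)^{1/(4s+2)}$. Here $\Gamma_1\in\R^{k\times k}$ and $\Gamma_2$ are the blocks of $\Gamma$ in the right singular basis of $Y$, so they are standard Gaussian and independent of the data. Since $\EE\|\Gamma_2\Gamma_1^{-1}\|_2^{1/2}\le Cd$, Jensen's inequality gives $\|\Lambda\|_{L^{2r}}\le C$ for $s\ge2r+\log d$. Thus \eqref{sub} still holds. All products can be accumulated instance by instance, so with factored iterates this uses $O(r+\log d)$ passes per batch and $O(k(d_1+d_2))$ working memory.

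\subsection{Proof of Lemma~\ref{round}}

Let $E'=n_t(Z'-W^*)$, so that $D=-n_t(I-P_t)W^*+P_tE'$. Condition on everything before the second batch, apply Lemma~\ref{noise}(b), and remove the conditioning by Minkowski's inequality. This gives $\Lp{|P_tE'v|^2}r\le C\rho_tr\sum_ja_jv_j^2$. Together with \eqref{sub}, it proves the first bound.

For the second, \eqref{sub} and (F1) on the row space of $W^*$ give
\[
\Lp{n_t^2\|(I-P_t)W^*\|_2^2}r\le C\rho_t\|\Sigma\|_2 .
\]
Let $h_j-\log2$ be standard exponential variables, independent of each other and of everything else. Condition as before and fix a unit vector $u$. By Lemma~\ref{noise}(a) and (F2), $\sum_j\ip u{E_j'}^2$ is stochastically dominated by $C\sum_j(\mu_j^{(t)}h_j+h_j^2)$. Apply (F1) on the range of $P_t$, then Minkowski's inequality for fixed $h$, and then (F4):
\[
\Lp{\|P_tE'\|_2^2}r\le C\Big\|\sum_j(\rho_ta_jh_j+h_j^2)\Big\|_{L^r}\le C\rho_t\Big(\sum_ja_j+r\max_ja_j\Big)+C(d_2+r^2).
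\]
The last term is absorbed because $\rho_ta_j\ge r$. Finally, $r\max_ja_j\le\|\Sigma\|_2$ and $\sum_ja_j\le dk+rd_2\le\|\Sigma\|_2+rd_2$. \qed

\subsection{Proof of Lemma~\ref{poly}}

Call a smooth vector field $X$ on $\mathcal P$ \emph{admissible} if $|X|$, $|\dv X|$ and all $|\ip{\alpha_i}X|/s_i$ are bounded by a polynomial in $|\vartheta|$. For such a field,
\begin{equation}\label{ibp}
\EE[\dv X-\ip\vartheta X]=0 .
\end{equation}
To see this, apply Gaussian integration by parts to $X\prod_i\chi(s_i/\varepsilon)$, where $\chi$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The terms containing $\chi'$ are at most $C|\ip{\alpha_i}X|s_i^{-1}\mathbf 1\{s_i\le2\varepsilon\}$ in size. They vanish as $\varepsilon\to0$ by dominated convergence.

Fix a vector $h$. Let $B$ have rows $\alpha_i^\top/s_i$, and put
\[
F=Kh,\qquad t=BF,\qquad\Pi=BKB^\top,\qquad\psi=\ip\vartheta F-\dv F .
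\]
Then $0\preceq\Pi\preceq I$, $\|KB^\top\|_2\le1$, and $|F|^2+|t|^2=h^\top Kh\le|h|^2$. Differentiating the inverse shows that the Jacobian of $F$ is $J=2KB^\top\diag(t)B$. Consequently
\[
\dv F=2\sum_i\Pi_{ii}t_i,\qquad JF=2KB^\top(t_i^2)_i,\qquad BJF=2\Pi(t_i^2)_i
\]
are all bounded, and $|\tr J^2|=4\,|\tr[(\Pi\diag(t))^2]|\le4|t|^2$.

Take $X=\psi F+JF$. We have
\[
\dv(JF)=\tr J^2+\ip{\nabla\dv F}F,\qquad\ip{\nabla\psi}F=|F|^2+\ip\vartheta{JF}-\ip{\nabla\dv F}F .
\]
Hence $\dv X-\ip\vartheta X=|F|^2+\tr J^2-\psi^2$. So $X$ is admissible, and \eqref{ibp} gives $\EE\psi^2\le4\EE h^\top Kh$.

The field $\ip h{\vartheta-\EE\vartheta}F$ is also admissible, and \eqref{ibp} gives $\EE h^\top Kh=\EE[\ip h{\vartheta-\EE\vartheta}\psi]$. By Cauchy--Schwarz, $(\EE h^\top Kh)^2\le h^\top\Cov(\vartheta)h\cdot4\EE h^\top Kh$. \qed

\subsection{Proof of Lemma~\ref{info}}

The vector $\alpha_i$ depends only on $j_i$ and on the part of $x_i$ orthogonal to $w_{j_i}^*$. Given these and $\vartheta$, the $s_i$ are independent $N(\ip{\alpha_i}\vartheta,1)$ variables. Moreover $\EE\sum_i\ip{\alpha_i}\vartheta^2=O(1/m)$. Replacing the $s_i$ by standard normals independent of everything else therefore changes the joint law by $o(1)$ in total variation. Since $0\preceq K\preceq I$, we may make this replacement. For $s\sim N(0,1)$ and $u>0$, bounding the density gives
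\begin{equation}\label{slack}
\EE(s^2+u)^{-1}\le\sqrt{\pi/(2u)} .
\end{equation}

Call class $j$ \emph{heavy} if $d_1|f_j|^2\ge a_j^2/8$, and \emph{light} otherwise. Since $a_j^2=d_1|f_j|^2+ka_j$, a light class has $a_j<8k/7$. If $k=2$ and $d_2\le d_1$, Lemma~\ref{weights}(b) gives $d_1|f_j|^2\ge2>(16/7)^2/8$, so no class is light. Thus a light class has $q\ge2$ and $a_j\le2q$. By \eqref{iso}, $\sum_jd_1|f_j|^2/a_j=d_1k$, and each heavy class contributes at least $k/8$. So there are at most $8d_1\le16p$ heavy classes.

Let block~1 of $\vartheta$ consist of $G$ and the heavy $\gamma_j$. Let block~2 consist of the light $\gamma_j$.

\medskip\noindent\textbf{(a) Heavy classes.} Work on block~1 and define
\[
K_i=\Big(I+\sum_{l\le i,\ j_l\text{ heavy}}\alpha_l\alpha_l^\top/s_l^2\Big)^{-1}.
\]
We show that $\EE K_m\succeq I/2$. For heavy $j$, let $\iota_j$ be the isometry that sends $\xi\in\R^p$ to the point with $G=\xi f_j^\top/|f_j|$ and all $\gamma_l=0$. Let $\tau$ be the first $i$ at which $\tr(\iota_j^\top(I-K_i)\iota_j)>p/4$ for some heavy $j$.

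Suppose $i\le\tau$ and $j$ is heavy. Then more than $p/2$ eigenvalues of $\iota_j^\top K_{i-1}\iota_j$ are at least $1/2$. Since $L_j^\top U_\perp=(\delta|f_j|/n)\iota_j$, interlacing gives
\[
L_jK_{i-1}L_j^\top\succeq\frac{\delta^2|f_j|^2}{2n^2}P
\]
for an orthogonal projector $P$ of rank $u>p/2\ge1$. For standard Gaussian $x$, the matrix $\EE[xx^\top/|Px|]$ equals $\EE\chi_u/u$ on the range of $P$ and $\EE\chi_u^{-1}=\EE\chi_u/(u-1)$ on its complement. Both are at most $2/\sqrt u$. As $p|f_j|^2\ge a_j^2/16$,
\[
\EE_x\frac{xx^\top}{(x^\top L_jK_{i-1}L_j^\top x)^{1/2}}\preceq\frac{4n}{\delta|f_j|\sqrt p}I\preceq\frac{16n}{\delta a_j}I .
\]
When $j_i$ is heavy, the Sherman--Morrison formula gives
\[
K_{i-1}-K_i=\frac{K_{i-1}\alpha_i\alpha_i^\top K_{i-1}}{s_i^2+\alpha_i^\top K_{i-1}\alpha_i}.
\]
Average over $s_i$ by \eqref{slack}, then over $x_i$ and $j_i$, and use \eqref{L}. On $\{i\le\tau\}$ this gives
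\begin{equation}\label{drift}
\EE[K_{i-1}-K_i\mid\text{past}]\preceq\frac{21n}{\delta d_2}K_{i-1}\Big(\sum_{j\text{ heavy}}\frac{L_j^\top L_j}{a_j}\Big)K_{i-1}\preceq\frac{21\delta}mI .
\end{equation}
Each decrement has rank at most one and is at most $I$. So the variables $\mathbf 1\{i\le\tau\}\tr(\iota_j^\top(K_{i-1}-K_i)\iota_j)$ lie in $[0,1]$, and their conditional means sum to at most $21\delta p$. By (F5) and a union bound,
\[
\PP(\tau\le m)\le16p(84e\delta)^{p/4}.
\]
Fix $\delta\le1/84$ so small that this is at most $1/4$ for all $p\ge2$. Then \eqref{drift} gives
\[
\EE(I-K_m)\preceq\EE(I-K_{m\wedge\tau})+\PP(\tau\le m)I\preceq I/2 .
\]

\medskip\noindent\textbf{(b) Light classes.} Condition on $j_1,\dots,j_m$, and assume that every class occurs at most $2n$ times. This has probability $1-o(1)$. Fix a light $j$, let $i,l$ range over its instances, and put
\[
\nu=\delta\sqrt{a_j}/n,\qquad g_i=U_j^\top x_i,\qquad\xi_i=U_\perp^\top x_i .
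\]
The variables $s_i,g_i,\xi_i$ are independent standard Gaussians. The diagonal block of $K^{-1}$ at $\gamma_j$ is $H=I+\nu^2\sum_ig_ig_i^\top/s_i^2$.

Hadamard's inequality gives $\det H\le\prod_i(1+\nu^2|g_i|^2/s_i^2)$. For $x\ge1$ and $q\ge2$ we have $x^{1/(2q)}-1\le\frac2q(x^{1/4}-1)$. Also $\int_\R[(1+u^{-2})^{1/4}-1]\,du<\infty$. Integrating over $s_i$ and then $g_i$ gives
\begin{equation}\label{det}
\EE(\det H)^{1/(2q)}\le(1+C\nu/\sqrt q)^{2n}\le C,
\end{equation}
where we used $a_j\le2q$. By rotation invariance, $\EE H^{-1}$ is a multiple of $I$. By the AM--GM and Jensen inequalities, the multiple is at least $\EE(\det H)^{-1/q}\ge C^{-2}$. Block~2 of $K^{-1}$ is the direct sum of the matrices $H$, and $K\succeq0\oplus((K^{-1})_{22})^{-1}$. Therefore, for large $m$,
\begin{equation}\label{two}
\EE K\succeq0\oplus cI .
\end{equation}

Next, eliminate block~2 by a Schur complement. This gives $K_{11}=(K_m^{-1}+\sum_{j\text{ light}}S_j)^{-1}$, where $K_{11}$ denotes block~1 of $K$ and $S_j$ is the quadratic form
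\[
S_j[G]=\min_\gamma\Big\{|\gamma|^2+\sum_i\frac{(z_i+\nu\ip{g_i}\gamma)^2}{s_i^2}\Big\}=z^\top\Xi z .
\]
Here $z_i=(\delta/n)\ip{\xi_i}{Gf_j}$ and $\Xi=(\diag(s_i^2)+\nu^2[\ip{g_i}{g_l}]_{i,l})^{-1}$. Let $H_{-i}$ be $H$ without its $i$th term. Block inversion gives $\Xi_{ii}=(s_i^2+\nu^2g_i^\top H_{-i}^{-1}g_i)^{-1}$. In an eigenbasis of $H_{-i}$, AM--GM gives
\[
(g_i^\top H_{-i}^{-1}g_i)^{-1/2}\le q^{-1/2}(\det H_{-i})^{1/(2q)}\prod_{u=1}^q|g_{iu}|^{-1/q}.
\]
Given $H_{-i}$, the product has mean at most $(\EE|g_{i1}|^{-1/2})^2\le C$, by Jensen's inequality and $q\ge2$. Now \eqref{slack} and \eqref{det} yield
\[
\EE\tr\Xi\le\frac{Cn}{\nu\sqrt q}\le\frac{Cn^2}{\delta a_j},\qquad
\EE S_j[G]=\frac{\delta^2}{n^2}|Gf_j|^2\,\EE\tr\Xi\le\frac{C|Gf_j|^2}{a_j}.
\]
By \eqref{iso}, $\sum_j\EE S_j\preceq CI$. Given the classes, the forms $S_j$ are independent of $K_m$. Since the inverse is operator convex, the mean of $K_{11}$ given the classes and $K_m$ is at least $(K_m^{-1}+CI)^{-1}\succeq K_m/(1+C)$. With part~(a), this gives $\EE K_{11}\succeq cI$ for large $m$.

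\medskip\noindent\textbf{(c) Combination.} Let $h=(h_1,h_2)$ and $\phi(h)=(h^\top\EE K\,h)^{1/2}\le|h|$. By \eqref{two}, $|h_2|\le C\phi(h)$. Also $c|h_1|\le\phi(h_1,0)\le\phi(h)+|h_2|$. Hence $|h|\le C\phi(h)$. \qed

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{worst}}

Let $g_0=\lfloor d_2/k\rfloor$ and $g=\lceil4g_0/\kappa^2\rceil\le g_0$. Set the first $g$ columns equal to a unit vector $u$ orthogonal to $\e_1,\dots,\e_{k-1}$. Divide the other columns as evenly as possible among $\e_1,\dots,\e_{k-1}$. Since $kg_0\le d_2<2kg_0$, these groups have sizes between $g_0$ and $4g_0$. The squared singular values are the group sizes, so the rank is $k$ and the condition number is at most $\kappa$. Let $\widehat u$ be the average of the first $g$ columns of $\widehat W$. Spectral error at most $\epsilon$ forces $|\widehat u-u|\le\epsilon/\sqrt g$.

We now count cells, as in \cite{jacques}. Draw $u$ uniformly from its sphere, which has dimension $p=d_1-k\ge2$. With probability at least $3/4$, the number $N$ of instances in the first $g$ classes is at most $4mg/d_2$. Their hyperplanes cut the sphere into at most $2\sum_{i\le p}\binom Ni\le2(e(N+p)/p)^p$ cells. Given the features, the classes and any internal randomness, $\widehat u$ is constant on each cell. A ball of radius $t$ covers at most a fraction $t^p$ of the sphere. Hence
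\[
\frac12\le\frac14+2\Big[\frac{e\epsilon}{\sqrt g}\Big(1+\frac{4mg}{d_2p}\Big)\Big]^p .
\]
The bracket is therefore at least $1/3$. For $\epsilon\le c$ this implies $m\ge c\,pd_2/(\epsilon\sqrt g)$. Finally, $p\ge d_1/2$ and $g\le5\max\{1,d_2/(k\kappa^2)\}$. \qed

\subsection{Proof of Theorem~\ref{local}}

In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $W^*$. By homogeneity we take $|v|=1$, so that $v^\top\Sigma^\circ v\ge1$ and errors of size $o(m^{-2})$ can be absorbed.

\medskip\noindent\textbf{Lower bounds.} In the linearized model, the posterior of $\vartheta$ is the standard Gaussian conditioned on $\{y_is_i(\vartheta)>0\text{ for all }i\}$. Lemmas~\ref{poly} and~\ref{info} give $\EE\Cov(\vartheta\mid\text{data})\succeq cI$. Let $\Delta$ be the matrix with columns $L_j\vartheta$. Let $\mathcal L$ be either of the maps $X\mapsto Xv$ and $X\mapsto U^\top X$. Since $\mathcal L\Delta$ is linear in $\vartheta$, every estimator $\widehat D$ satisfies
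\begin{equation}\label{bayes}
\EE\|\widehat D-\mathcal L\Delta\|_F^2\ge c\,\EE\|\mathcal L\Delta\|_F^2 .
\end{equation}
By \eqref{iso}, \eqref{L}, $p\ge d_1/2$ and $q\ge k/2$,
\begin{align*}
\EE|\Delta v|^2&=\frac{\delta^2}{n^2}\Big(p\,v^\top Q(a)v+q\sum_ja_jv_j^2\Big)\ge\frac{\delta^2}{2n^2}v^\top\Sigma^\circ v,\\
\EE\|U^\top\Delta\|_F^2&=\frac{\delta^2}{n^2}\,q\sum_ja_j\ge\frac{\delta^2}{2n^2}k^2d_2 .
\end{align*}

To return to the true model, let $W(\vartheta)$ have as columns the normalizations of
\[
\Big(I+\frac\delta nU_\perp GM^{-1/2}U^\top\Big)\Big(w_j^*+\frac\delta n\sqrt{a_j}\,U_j\gamma_j\Big).
\]
These vectors lie in one $k$-dimensional space, and the $j$th has inner product $1$ with $w_j^*$. So $W(\vartheta)\in\F_k$. On the event $|\vartheta|\le\log m$,
\[
W(\vartheta)=W^*+\Delta+O(m^{-2}\log^2m).
\]
On that event $W(\vartheta)\in\N_m$ for large $m$, and the labels of $W(\vartheta)$ all agree with the linearized labels except with probability $O(m^{-1}\log^2m)$. The complementary event has superpolynomially small probability.

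Given any $\widehat W$, let $\widehat D$ be the projection of $\mathcal L(\widehat W-W^*)$ onto the Frobenius ball of radius $m^{-3/4}$. For $W\in\N_m$, the projection does not increase the distance to $\mathcal L(W-W^*)$. When $|\vartheta|\le\log m$ and the labels disagree, the loss in \eqref{bayes} is $O(m^{-3/2})$. So the left side of \eqref{bayes} is at most
\[
2\sup_{W\in\N_m}\EE_W\|\mathcal L(\widehat W-W)\|_F^2+O(m^{-5/2}\log^2m).
\]
This proves the first lower bound. For the second, take $v$ to be a top eigenvector of $\Sigma^\circ$ to get the term $\|\Sigma^\circ\|_2$. Use $\|X\|_2^2\ge\|U^\top X\|_F^2/k$ to get the term $kd_2$.

\medskip\noindent\textbf{Upper bounds.} For large $m$, every $W\in\N_m$ has rank $k$ and satisfies $\Sigma(W;d_1,k)\preceq2\Sigma^\circ$, by Lemma~\ref{weights}(c). If $d_2\le d_1$, then $d_1+d_2+k\le3d_1$. The claim for Algorithm~1 follows from Theorem~\ref{main} and Lemma~\ref{weights}(c).

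For Algorithm~2, let $W\in\N_m$ be the true model, and let $a=a(W;d_1,k)$ and $Q$ now refer to $W$. Suppose $W$ and $\overline W$ lie in a small fixed neighborhood $\mathcal O$ of $W^*$. Then $\overline W$ has rank $k$, and $b$ is within a factor $3$ of $a$. For any $v$, put
\[
R=\diag(b)^{-1}\overline W^\top U,\qquad\zeta=U^\top Wv,\qquad z=R(U^\top WR)^{-1}\zeta .
\]
The inverse exists by continuity, and $Wz=Wv$ because $U^\top$ is injective on the column space of $W$. The sum $\sum_jb_jz_j^2$ is a positive definite quadratic form in $\zeta\in\R^k$. It depends continuously on $(W,\overline W,b)$ and equals $v^\top Q(b)v$ when $\overline W=W$. Since $b$ ranges over a compact set, we can shrink $\mathcal O$ so that the sum is at most $2v^\top Q(b)v$ for all $v$. Hence $\sum_ja_jz_j^2\le18\,v^\top Q(a)v$.

Condition on such a $\overline W$. In each round of the second stage, $(I-P_t)Zz=0$. So $n_t(I-P_t)Wv=-(I-P_t)Ez$, and Lemma~\ref{noise}(b) with $P=I$ gives
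\[
\Lp{n_t^2|(I-P_t)Wv|^2}k\le Cd_1\rho_t\sum_ja_jz_j^2\le C\rho_t\,d_1\,v^\top Q(a)v .
\]
This is \eqref{sub} with $d=d_1$ and $r=k$. By Section~\ref{pfmain}, \eqref{final} holds conditionally with $\Sigma(W;d_1,k)$, which gives the claimed bounds.

It remains to treat the event $\overline W\notin\mathcal O$. By Theorem~\ref{main} and Markov's inequality, it has probability $O(m^{-2k})$, uniformly over $\N_m$. For any $\overline W$, Lemma~\ref{noise}(b) with $\mu_j\le n_T$ gives $\EE[\|\widehat W\|_F^2\mid\overline W]\le\EE[\|Z'\|_F^2\mid\overline W]=O(1)$. Since $k\ge2$, this event contributes $o(m^{-2})$ to the risk. \qed

\end{document}
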